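\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\begin{document}

\title{A Short Proof of the Star Discrepancy Bound for Stratified Acceptance-Rejection Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of a theorem of Zhu and Dick: with positive probability, the acceptance-rejection sampler with stratified inputs in dimension $s$ returns $N$ points whose star discrepancy is of order at most $N^{-1/2-1/(2s)}\sqrt{\log N}$. The proof is a self-contained rounding argument in the style of Beck and Fiala. It needs no concentration inequality and no count of boundary cells. It gives the stronger order $N^{-1}(\log N)^{2s-2}$ for every bounded measurable density, and the original bound follows with its explicit constant.
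\end{abstract}

\section{Introduction}

The acceptance-rejection algorithm samples from a density on $[0,1]^{s-1}$ by generating points in $[0,1]^s$ and keeping those below the rescaled graph of the density. The quality of the samples depends on these input points, the driver sequence. Moskowitz and Caflisch~\cite{MC96} and Wang~\cite{W00} studied low discrepancy driver sequences. Under conditions on the density, Zhu and Dick obtained star discrepancy bounds of order $N^{-1/s}$ for nets~\cite{ZD14a} and, when $s=2$, of order $N^{-2/3}$ for Fibonacci lattices~\cite{ZD15}.

In \cite{ZD14b}, Zhu and Dick used stratified inputs, with one random point in each cube of a grid. Their main result \cite[Theorem~1]{ZD14b} is an existence theorem. If the boundary of the region below the graph admits a Minkowski content, then with positive probability the star discrepancy is $O(N^{-1/2-1/(2s)}\sqrt{\log N})$. Their proof counts the cubes meeting the boundary, deduces bounds on the number of accepted points, applies the Bernstein-Chernoff inequality in two regimes, and takes a union bound over a $\delta$-cover from Gnewuch~\cite{G08}. This method goes back to Beck~\cite{B84}, and Doerr~\cite{D21} sharpened it for the uniform distribution. We know of no other proof of the theorem.

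Another line of work uses rounding. Beck~\cite{B81,B84} combined the theorem of Beck and Fiala~\cite{BF81} with dyadic decompositions of boxes, and showed in \cite{B84} that every probability measure on $[0,1]^d$ admits $N$ points with star discrepancy $O(N^{-1}(\log N)^{2d})$. Aistleitner and Dick~\cite{AD14} and Aistleitner, Bilyk and Nikolov~\cite{ABN17} lowered the power of the logarithm. These results do not give the theorem of Zhu and Dick as they stand, because their point sets need not be possible outputs of the stratified sampler.

In this work we observe that Beck's rounding argument can be run inside the sampler. An event of positive probability is obtained by choosing one piece of positive measure in each stratum, and a good choice is found by counting linear equations. The rounding procedure is that of Beck and Fiala, with a one-choice-per-class constraint as in the multicolour version of Doerr and Srivastav~\cite{DS03}. Its use with dyadic boxes is Beck's. Our contribution is the application to the stratified sampler, where one elementary lemma, proved in full below, replaces the five lemmas used in \cite{ZD14b}. The shapes of the graph and of the strata play no role, and the resulting bound is smaller by a power of $N$, so no constants have to be tracked.

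Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:main} states the algorithm and proves the rounding lemma and the discrepancy bounds. The separate results of \cite{ZD14b} on the $L_q$-discrepancy and on nets are not treated here.

\section{Preliminaries}\label{sec:pre}

Throughout, $s\ge2$, $\lambda$ is Lebesgue measure, and $\psi:[0,1]^{s-1}\to[0,L]$ is a measurable unnormalized density, where $L<\infty$. We put
\[
C=\int_{[0,1]^{s-1}}\psi(\bs z)\rd\bs z>0,\qquad
A=\{\bs z\in[0,1]^s:\ Lz_s\le\psi(z_1,\dots,z_{s-1})\}.
\]

\begin{definition}[Star discrepancy]
For $\bs t\in[0,1]^{s-1}$ let $[\bs0,\bs t)=\prod_j[0,t_j)$ and $F(\bs t)=C^{-1}\int_{[\bs0,\bs t)}\psi(\bs z)\rd\bs z$. The star discrepancy of $Y_N=\{\bs y_0,\dots,\bs y_{N-1}\}$ with respect to $\psi$ is
\[
D^*_{N,\psi}(Y_N)=\sup_{\bs t\in[0,1]^{s-1}}\Big|\frac1N\sum_{n=0}^{N-1}1_{[\bs0,\bs t)}(\bs y_n)-F(\bs t)\Big|.
\]
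\end{definition}

The next notion is needed only because it appears in the bound of Zhu and Dick.

\begin{definition}[Minkowski content]
Let $\partial A$ be the boundary of $A$ in $\mathbb R^s$, and let $(\partial A)_\varepsilon$ consist of the points of $\mathbb R^s$ within Euclidean distance $\varepsilon$ of it. The $(s-1)$-dimensional Minkowski content of $\partial A$ is
\[
\mathcal M_A=\lim_{\varepsilon\to0^+}\frac{\lambda((\partial A)_\varepsilon)}{2\varepsilon},
\]
provided that this limit exists and is finite.
\end{definition}

\section{Discrepancy of the Stratified Acceptance-Rejection Sampler}\label{sec:main}

We state the sampler for arbitrary strata of equal measure. The algorithm of \cite{ZD14b} is the case of grid cubes of side $M^{-1/s}$.

\begin{algorithm}\label{alg}
Let $Q_0,\dots,Q_{M-1}$ be a partition of $[0,1)^s$ into sets of measure $1/M$.
\begin{itemize}
\item[i)] Draw $\bs x_i$ uniformly from $Q_i$, independently for $0\le i<M$, and put $P_M=\{\bs x_0,\dots,\bs x_{M-1}\}$.
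\item[ii)] Accept the points of $P_M\cap A$, and let $N$ be their number.
\item[iii)] Delete the last coordinate of each accepted point and return the resulting points $Y_N=\{\bs y_0,\dots,\bs y_{N-1}\}$.
\end{itemize}
\end{algorithm}

\subsection{A Rounding Lemma for Stratified Inputs}

The inputs can be nearly exact on any number of test sets at once, provided that few of these sets overlap at any point.

\begin{lemma}\label{lem}
Let $\Delta\ge1$, and let $\mathcal R$ be a finite family of measurable subsets of $[0,1)^s$ such that no point lies in more than $\Delta$ of them. Then, with positive probability,
\[
\big|\#(P_M\cap R)-M\lambda(R)\big|\le2\Delta\qquad\text{for all }R\in\mathcal R.
\]
\end{lemma}

\begin{proof}
Split each $Q_i$ into finitely many \emph{pieces}, putting two points in the same piece if they lie in the same members of $\mathcal R$. Discard the pieces of measure zero. Give each remaining piece $E$ the weight $w(E)=M\lambda(E)$, and write $w(S)$ for the total weight of the pieces contained in $S$. Thus $w(Q_i)=1$ and $w(R)=M\lambda(R)$. We round the weights to $0$ or $1$ while keeping $w(Q_i)=1$.

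Call a piece \emph{floating} if $0<w(E)<1$, and suppose that $n\ge1$ pieces are floating. Call $Q_i$ \emph{active} if it contains a floating piece, and call $R\in\mathcal R$ \emph{active} if it contains more than $2\Delta$ floating pieces. An active $Q_i$ contains at least two floating pieces, since $w(Q_i)=1$, so at most $n/2$ strata are active. Each piece lies in at most $\Delta$ members of $\mathcal R$, so fewer than $n/2$ of those are active.

There are thus fewer active sets than floating pieces. Hence some nonzero real vector $v$, supported on the floating pieces, sums to zero over every active set. Replace $w$ by $w+\tau v$, where $\tau>0$ is the first value at which a floating weight reaches $0$ or $1$. This preserves every $w(Q_i)$ and lowers $n$. Repeat until no piece is floating.

The sum $w(R)$ does not change while $R$ is active. Once $R$ is inactive, only its at most $2\Delta$ floating weights can still change, each by less than $1$ in total. So the final weights satisfy $|w(R)-M\lambda(R)|\le2\Delta$. Each $Q_i$ now has one piece $E_i$ of weight $1$, and its other pieces have weight $0$. The event that $\bs x_i\in E_i$ for all $i$ has probability $\prod_i M\lambda(E_i)>0$, and on this event $\#(P_M\cap R)=w(R)$ for all $R\in\mathcal R$.
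\end{proof}

\subsection{Existence of Outputs with Small Star Discrepancy}

We apply the lemma to the parts of $A$ lying over dyadic boxes. Put
\[
k=\lceil\log_2M\rceil,\qquad \Delta=(k+1)^{s-1},\qquad H=2\Delta^2+s-1,
\]
so that $H=O((\log M)^{2s-2})$ for fixed $s$.

\begin{theorem}\label{thm:log}
Let $CM/L>H$. Then, with positive probability, the output of Algorithm~\ref{alg} satisfies
\[
|N-CM/L|\le H\qquad\text{and}\qquad D^*_{N,\psi}(Y_N)\le\frac{2H}{N}.
\]
\end{theorem}

\begin{proof}
For a box $B\subseteq[0,1)^{s-1}$ let $B^*=(B\times[0,1))\cap A$ and
\begin{equation}\label{eq:e}
e(B)=\#(P_M\cap B^*)-M\lambda(B^*)=\sum_{n=0}^{N-1}1_B(\bs y_n)-\frac ML\int_B\psi(\bs z)\rd\bs z.
\end{equation}
Call $B$ \emph{dyadic} if it is a product of intervals $[a2^{-r},(a+1)2^{-r})$ with integers $0\le r\le k$ and $0\le a<2^r$, where $a$ and $r$ may vary between the factors. Every point of $[0,1)^{s-1}$ lies in exactly $\Delta$ dyadic boxes. By Lemma~\ref{lem}, applied to the corresponding sets $B^*$, with positive probability $|e(B)|\le2\Delta$ for all dyadic $B$. Assume that this event occurs.

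If all coordinates of $\bs t$ are multiples of $2^{-k}$, the binary expansion of $t_j$ splits $[0,t_j)$ into at most $k+1$ dyadic intervals. Then $[\bs0,\bs t)$ is a disjoint union of at most $\Delta$ dyadic boxes, and $|e([\bs0,\bs t))|\le2\Delta^2$.

For general $\bs t$, round the coordinates down and up to multiples of $2^{-k}$, obtaining $\bs t^-$ and $\bs t^+$. The sum and the integral in \eqref{eq:e} both increase with $B$. Since $\psi\le L$, the integral terms for $\bs t^-$ and $\bs t^+$ differ by at most $M(s-1)2^{-k}\le s-1$. Therefore
\[
e([\bs0,\bs t^-))-(s-1)\le e([\bs0,\bs t))\le e([\bs0,\bs t^+))+(s-1),
\]
and $|e([\bs0,\bs t))|\le H$ for every $\bs t\in[0,1]^{s-1}$.

Taking $\bs t=\bs1=(1,\dots,1)$ gives $|N-CM/L|\le H$, and in particular $N\ge1$. Finally, since $0\le F\le1$,
\[
\Big|\sum_{n=0}^{N-1}1_{[\bs0,\bs t)}(\bs y_n)-NF(\bs t)\Big|
=\big|e([\bs0,\bs t))-F(\bs t)\,e([\bs0,\bs1))\big|\le2H.\qedhere
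\]
\end{proof}

The theorem of Zhu and Dick follows. It is stated in \cite{ZD14b} for large $N$. Since $N$ is random, we take this to mean large $M$, as the proof there does. Remark~\ref{rem:N} shows that $N$ can also be prescribed.

\begin{theorem}[{Zhu and Dick \cite[Theorem~1]{ZD14b}}]\label{thm:ZD}
Suppose that $\partial A$ has Minkowski content $\mathcal M_A$. For all sufficiently large $M$, with positive probability, the output of Algorithm~\ref{alg} satisfies $N\ge CM/(2L)$ and
\begin{equation}\label{eq:ZD}
D^*_{N,\psi}(Y_N)\le
\frac{s^{\frac34}\sqrt{6\mathcal M_A}}{(2L)^{\frac1{2s}-\frac12}\,C^{\frac12-\frac1{2s}}}\,
\frac{\sqrt{\log N}}{N^{\frac12+\frac1{2s}}}+\frac{2C}{LN}.
\end{equation}
\end{theorem}

\begin{proof}
The face $[0,1]^{s-1}\times\{0\}$ lies in $\partial A$. Hence $(\partial A)_\varepsilon$ contains $[0,1]^{s-1}\times[-\varepsilon,\varepsilon]$, and $\mathcal M_A\ge1$. Take $M$ so large that $H\le CM/(2L)$ and $2H+1\le M^{1/4}$. On the event of Theorem~\ref{thm:log} we have $N\ge CM/(2L)\ge H\ge3$, so $N$ times the right-hand side of \eqref{eq:ZD} is at least
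\[
(2LN/C)^{\frac12-\frac1{2s}}\ge M^{1/4}\ge2H+1\ge N D^*_{N,\psi}(Y_N).\qedhere
\]
\end{proof}

The proof is complete. We close with two remarks on the scope of the statement.

\begin{remark}\label{rem:N}
For any integer $N_0$ with $|N_0-CM/L|<1$, Theorem~\ref{thm:ZD} remains true with the added requirement $N=N_0$. Indeed, $\sum_iM\lambda(Q_i\cap A)=CM/L$, so at least $N_0$ strata have $\lambda(Q_i\cap A)>0$ and at most $N_0$ strata have $\lambda(Q_i\setminus A)=0$. Each chosen piece $E_i$ lies inside or outside $A$, because $[0,1)^{s-1}$ is dyadic. We can therefore reach $N=N_0$ by replacing $|N-N_0|\le H$ of the $E_i$ by sets $Q_i\cap A$ or $Q_i\setminus A$ of positive measure. Afterwards $|e([\bs0,\bs t))|\le2H$ and $|e([\bs0,\bs1))|<1$, so $ND^*_{N,\psi}(Y_N)\le2H+1$, which suffices.

Since $C\le L$, every large $N_0$ arises from some $M$. If $M$ is not an $s$-th power, one may use the $\lceil M^{1/s}\rceil^s$ grid cubes of side $M^{-1/s}$, some of which protrude from the unit cube. The proofs need only that the strata are finitely many disjoint sets of measure $1/M$ covering $[0,1)^s$.
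\end{remark}

\begin{remark}
Theorems~\ref{thm:log} and~\ref{thm:ZD} are existence statements, and the event constructed here may have very small probability. Unlike a concentration argument, the proof says nothing about a typical run, for which the rate of Theorem~\ref{thm:log} fails in general. For example, take $\psi\equiv L$ and $M=m^s$ grid cubes. The number of samples in $[0,\frac1{2m})\times[0,1)^{s-2}$ is binomial with parameters $m^{s-1}$ and $1/2$, so the discrepancy is typically at least of order $N^{-1/2-1/(2s)}$.
\end{remark}

\end{document}
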